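\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,cite}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\R{\mathbb{R}}
\def\BB{\mathbb{B}}
\def\cR{\mathcal{R}}
\def\cN{\mathcal{N}}
\def\cB{\mathcal{B}}
\def\cT{\mathcal{T}}
\def\id{\mathrm{id}}
\def\done{\hfill$\square$\medskip}

\begin{document}
\title{Optimal width of invariant neural networks under finite and compact groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} The symmetry-enhanced deep neural network (sDNN) of Zhang, Li and Guo approximates every function that is invariant under a finite group, together with its derivatives, but their theorem gives no bound on the size of the network. In this paper, we determine the size. Let $\cN(h)$ be the least number of orbits whose union is $h$-dense in the domain. We prove that a tanh or sine sDNN with one hidden layer and $\cN(h)$ channels approximates every invariant $C^s$ function in the $C^k$ norm with error $O(h^{s-k})$. The group may be finite or compact, its action may be nonlinear, and the constant does not depend on its order. For affine actions, every smooth nonpolynomial activation is allowed. The bound is optimal among all methods whose parameters depend continuously on the target. For a group of order $n$ acting almost freely in dimension $d$, it gives the sharp order $(nN)^{-(s-k)/d}$ for a large number $N$ of channels. We also prove that the gain is due to the architecture: ordinary shallow sine networks with arbitrary weights need order $h^{-d}$ neurons for the same invariant targets. For these finite groups, so do ordinary tanh networks with a fixed hidden layer and polynomially bounded output weights.

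\section{Introduction}
Neural networks are now common trial functions for partial differential equations (PDEs). In physics-informed neural networks (PINN) \cite{rpk}, the loss contains the residual of the equation, so the network has to approximate the solution and several of its derivatives at once. When the solution has a symmetry, one hopes to do this with fewer parameters.

Zhang, Li and Guo \cite{zlg} proposed the symmetry-enhanced deep neural network (sDNN), whose weights are shared along a finite group $G$. The action of $G$ need not be linear; one of their examples is $(x,t)\mapsto(1/x,1/t)$. Their approximation theorem \cite[Theorem 3.6]{zlg} states that the networks
\[
\sum_{j=1}^{N}a_j\sum_{g\in G}\sigma(w_j\cdot gx+b_j)
\]
approximate every invariant function and its derivatives on compact sets. For linear actions and without derivatives, see also \cite{yar,rav}. They further observed that the sDNN has about $1/|G|$ of the parameters of an ordinary network with the same layer sizes. Their theorem does not bound $N$, and so it leaves open whether any parameters are saved \emph{at equal accuracy}. Three lines of work bear on this question.

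\emph{Rates without symmetry.} Mhaskar \cite{mha} proved the rate $N^{-s/d}$ for shallow networks with smooth activations. Recently, Fu and Wang \cite{fw} and Li, Mao and Xu \cite{lmx} obtained optimal Sobolev rates with prescribed hidden layers; in \cite{fw} the weights are polynomially bounded. Averaging these networks over $G$ gives a sDNN with the same rate, but with no gain from the group.

\emph{Rates with symmetry.} Siegel, Hordan, Lawrence, Syed and Dym \cite{shl} used covering numbers of quotient spaces to derive rates for deep ReLU models and H\"older targets of order at most one. In their settings invariant and ordinary networks achieve the same rates. They left higher smoothness open, and suggested that a finer analysis might reveal a gap between the two kinds of networks. For finite linear actions and Barron targets, Yang and Zhu \cite{yz} improved the squared $L^2$ error bound by a factor which is about $1/|G|$ in some examples and about $1$ in others. Axially symmetric H\"older functions on spheres were treated in \cite{cyz} by multilayer networks with special activations.

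\emph{Other gains and lower bounds.} In kernel regression a finite group multiplies the effective sample size by its order, and a group of positive dimension can lower the effective dimension \cite{bvb,tj}. For certain orthogonal groups, invariance also reduces the number of random features in a high-dimensional limit \cite{mmm}. In the negative direction, ordinary shallow networks obey a lower bound of order $N^{-s/(d-1)}$ on radial functions \cite{klm,clz}.

None of these results determines the width of the sDNN. The main contribution of this paper is to show that the width is the covering number of the orbit space. Theorem \ref{main} gives the upper bound for all derivatives simultaneously and for nonlinear actions, uniformly in the group. Theorem \ref{lower} gives the matching lower bound, and Theorem \ref{ordinary} shows that ordinary shallow networks do not share the gain. The difficulty with a nonlinear action is that averaging does not preserve polynomials, so the saving cannot be read off from the dimension of a space of invariant polynomials. We instead interpolate at one point of each of $\cN(h)$ orbits. Invariance forces the residual to vanish on all of these orbits, and local analytic approximation then makes it small everywhere.

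Section 2 fixes the setting. Section 3 constructs the networks and proves the upper and lower bounds. Section 4 compares the sDNN with ordinary networks and treats two equations. Section 5 lists what remains open.

\section{Problem formulation}
\subsection{sDNN for solving PDEs}
Fix integers $d\ge2$ and $s\ge0$, and put $r=2d+2s+5$. Balls $B(x,\rho)$ are closed, $\BB=B(0,1)$, and $\|u\|_{C^k(X)}=\max_{|\alpha|\le k}\sup_X|\partial^\alpha u|$.

Let a compact group $G$, with Haar probability measure $dg$, act on an open set $U\subset\R^d$. We assume that $\partial_x^\alpha(gx)$ exists and is continuous in $(g,x)$ for $|\alpha|\le r$. Let $V\subset U$ be a nonempty compact invariant set, and let $L\ge2$ satisfy the following conditions.

\medskip
(H1) $V\subset B(0,L)$, the set $V^+=\{x:\operatorname{dist}(x,V)\le1/L\}$ lies in $U$, and $\|g\|_{C^r(V^+)}\le L$ for all $g\in G$.

(H2) For $x\in V$ and $0<\rho\le1/L$, the set $V\cap B(x,\rho)$ contains a ball of radius $\rho/L$.
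\medskip

Such an $L$ exists if $V$ is the closure of a Lipschitz domain, or the union of the images under $G$ of finitely many balls. Hence every compact subset of $U$ lies in an admissible $V$.

\emph{Unless stated otherwise, the positive constants $C,c$ depend only on $d,s,L$. In particular, they do not depend on the order of $G$.} By (H1), all $g\in G$ have the Lipschitz constant $\Lambda=2dL^2$ on $V$ and on each ball $B(x,1/L)$ with $x\in V$.

The Reynolds operator is $\cR u(x)=\int_Gu(gx)\,dg$. The chain rule gives
\begin{equation}\label{rey}
\|\cR u\|_{C^k(V)}\le C\|u\|_{C^k(V)},\qquad 0\le k\le r .
\end{equation}
An \emph{ordinary network} with $N$ neurons is a function $\sum_{j\le N}a_j\sigma(w_j\cdot x+b_j)$. A \emph{sDNN with $N$ channels} is a function
\begin{equation}\label{sdnn}
F(x)=\sum_{j=1}^Na_j\int_G\sigma(w_j\cdot gx+b_j)\,dg .
\end{equation}
Both have $(d+2)N$ parameters. For a finite group, \eqref{sdnn} is the network of \cite[Theorem 3.6]{zlg}.

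Write $\|f\|=\|f\|_{C^s(\R^d)}$. Let $C^s_G$ be the space of real $f\in C^s(\R^d)$ with $\|f\|<\infty$ and $f(gx)=f(x)$ for all $x\in V$ and $g\in G$, and let $\cB$ be its unit ball. By (H2), $V$ is the closure of its interior. Therefore $f$ and $\cR f$ have the same derivatives on $V$ when $f\in C^s_G$. For $0<h\le1$ put
\[
\omega(f,h)=h\|f\|+\max_{|\alpha|=s}\sup\big\{|\partial^\alpha f(x)-\partial^\alpha f(y)|:\ x,y\in B(0,2L),\ |x-y|\le h\big\}.
\]
Then $\omega(f,h)\le3\|f\|$, and $\omega(f,h)\to0$ as $h\to0$.

Suppose that $f$ solves a PDE $\Phi(x,(\partial^\alpha f)_{|\alpha|\le k})=0$ on $V$, with $\Phi$ locally Lipschitz and with prescribed values on part of $V$. If $\|f-F\|_{C^k(V)}\le\epsilon\le1$, then the mean square PINN loss of $F$ is $O(\epsilon^2)$ for any training points in $V$. We therefore measure errors in $C^k(V)$.

\subsection{The size of the orbit space}
A set $Z$ is \emph{$h$-dense} in $X$ if every point of $X$ is within distance $h$ of a point of $Z$. Define
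\[
\cN(h)=\min\big\{M:\ Gz_1\cup\dots\cup Gz_M\text{ is $h$-dense in }V\text{ for some }z_1,\dots,z_M\in V\big\}.
\]
A finite group acts \emph{almost freely} if the fixed points in $V$ of each $g\ne\id$ form a null set.

\begin{lemma}\label{cover}
For $0<h\le1$ we have $\cN(h)\le Ch^{-d}$ and $\cN(h/2)\le C\cN(h)$. If $|G|=n<\infty$, then $\cN(h)\ge ch^{-d}/n$. If the action is also almost free, then $\cN(h)\le Ch^{-d}/n$ for all $h$ below a threshold depending on the action.
\end{lemma}

\emph{Proof.} Choose a maximal family $y_1,\dots,y_M\in V$ whose orbits have mutual distances greater than $h/\Lambda$. For $x\in V$, maximality gives $g,g'$ and $i$ with $|gx-g'y_i|\le h/\Lambda$, so $|x-g^{-1}g'y_i|\le h$. Thus $\bigcup_iGy_i$ is $h$-dense in $V$, and
\begin{equation}\label{pack}
\cN(h)\le M\le Ch^{-d}.
\end{equation}
If $\bigcup_i Gz_i$ is $h$-dense, every orbit in $V$ meets some $B(z_i,\Lambda h)$. Covering each $V\cap B(z_i,\Lambda h)$ by $C$ balls of radius $h/(2\Lambda)$ centred in $V$ gives $\cN(h/2)\le C\cN(h)$. The lower bound follows by comparing volumes, since $|V|\ge c$.

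If $|gy_i-y_i|>h$ for all $g\ne\id$, then $Gy_i$ consists of $n$ points which are $h/\Lambda$-separated. There are at most $Ch^{-d}/n$ such indices. The remaining $y_i$ lie in $K_h=\{x\in V:\min_{g\ne\id}|gx-x|\le h\}$. For an almost free action, the $h$-neighbourhoods of the compact sets $K_h$ decrease to the null set $K_0$ as $h\to0$. Hence there are only $o(h^{-d})$ remaining indices. \done

\section{Invariant neural networks of optimal width}
\subsection{Construct the channels}
We first show that a polynomial of degree $D$ is controlled by its values on a $c/D$-dense set, up to a factor exponential in $D$. For equally spaced points on an interval, sharp estimates of this kind are due to Coppersmith and Rivlin \cite{cr}.

We use three classical inequalities for polynomials $P$ of degree at most $D$. Chebyshev's inequality, applied on lines, gives $\sup_{t\BB}|P|\le(2t)^D\sup_\BB|P|$ for $t\ge1$. Bernstein's inequality in one variable is $|P'(t)|\le D(a^2-t^2)^{-1/2}\sup_{[-a,a]}|P|$. Markov's inequality on the ball \cite{kel} is $\sup_\BB|\nabla P|\le D^2\sup_\BB|P|$.

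\begin{lemma}\label{norming}
Put $c_1=1/(100L)$ and $A=22\cdot4^sL$. Let $D\ge1$ be an integer, let $B'\subset\BB$ be a ball of radius $1/L$, and let $Z$ be $c_1/D$-dense in $B'$. Then every real polynomial $P$ of degree at most $D$ satisfies
\[
\|P\|_{C^s(\BB)}\le A^D\sup_{Z\cap B'}|P| .
\]
\end{lemma}

\emph{Proof.} Assume $P\neq0$. Use coordinates $y$ in which $B'$ is the unit ball, so that $Z$ is $1/(100D)$-dense in it. Put $m=\sup_{|y|\le1/2}|P|$ and $Q=(1-|y|^2)^DP$, and let $y^*$ maximize $|Q|$ on $B'$. Chebyshev's inequality gives
\[
(3/4)^Dm\le|Q(y^*)|\le(1-|y^*|^2)^D4^Dm .
\]
Hence $|y^*|^2\le13/16$ and $B(y^*,1/12)\subset B'$. By Bernstein's inequality, the derivative of $Q$ along any line through $y^*$ is at most $42D|Q(y^*)|$ in modulus within distance $1/24$ of $y^*$. So some $z\in Z\cap B'$ has $|P(z)|\ge|Q(z)|\ge|Q(y^*)|/2$, and $m\le2(4/3)^D|P(z)|$.

The original unit ball lies in $\{|y|\le2L\}$, where $|P|\le(8L)^Dm$. In the original coordinates, Markov's inequality bounds the derivatives at the cost of a factor $D^{2s}\le4^{sD}$. \done

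For an integer $D\ge1$, put $\sigma_D(z)=\tanh z$ if $\sigma=\tanh$, and $\sigma_D(z)=\sin Dz$ if $\sigma=\sin$. In both cases $\sigma_D$ is holomorphic near the strip $|\operatorname{Im}z|\le1$, and
\begin{equation}\label{strip}
|\sigma_D(z)|\le e^D\quad\text{for }|\operatorname{Im}z|\le1,\qquad \|\sigma_D\|_{C^{s+1}(\R)}\le Ce^D .
\end{equation}
The next lemma is a truncated form of the Fourier representation of Irie and Miyake \cite{im}. We will take $D$ of order $\log(1/h)$; the resulting scale of the tanh weights also appears in \cite{fw}.

\begin{lemma}\label{wave}
For $T\ge2$ there is a complex measure $\mu$ on $[-T,T]$, of total variation at most $4Te^{2D}$, such that
\[
\Big\|e^{iDt}-\int\sigma_D(t+b)\,d\mu(b)\Big\|_{C^s([-T/2,T/2])}\le Ce^{2D-T}.
\]
\end{lemma}

\emph{Proof.} For the sine, $e^{iDt}=\sigma_D(t+\pi/(2D))+i\sigma_D(t)$. For tanh, we use
\[
\int_\R\operatorname{sech}^2(t+b)e^{-iDb}\,db=I_De^{iDt},\qquad I_D=\frac{\pi D}{\sinh(\pi D/2)}\ge De^{-2D}.
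\]
For $|t|\le T/2$, the part $|b|>T$ of the integral and its first $s$ derivatives are at most $Ce^{-T}$. Integration by parts turns the remaining part into
\[
\Big[\tanh(t+b)e^{-iDb}\Big]_{b=-T}^{b=T}+iD\int_{-T}^T\tanh(t+b)e^{-iDb}\,db .
\]
Dividing by $I_D$ gives $\mu$. \done

For $\theta=(w,b)$ define the channel
\[
\phi_\theta(x)=\int_G\sigma_D(w\cdot gx+b)\,dg .
\]
It need not be analytic, but it is very close to a polynomial on small balls.

\begin{lemma}\label{local}
There is a constant $C_1\ge1$ with the following property. Let $W\ge L$, $0<\delta\le1/C_1$, $\rho=\delta/W$, $x_0\in V$, $|w|\le W$ and $b\in\R$. Then the function $y\mapsto\phi_\theta(x_0+\rho y)$ is within
\[
C\big((C_1\delta)^D+e^D\rho^{r-1}\big)
\]
of a real polynomial of degree at most $D$ in the norm of $C^s(\BB)$.
\end{lemma}

\emph{Proof.} Write $w\cdot g(x_0+\rho y)+b=\pi_g(y)+E_g(y)$, where $\pi_g$ is the Taylor polynomial of degree $r-1$ at $0$. On $\BB$, the derivatives of order $j$ of the left side are at most $LW\rho^j\le L\rho^{j-1}$ for $1\le j\le r$. Thus $\|E_g\|_{C^s(\BB)}\le C\rho^{r-1}$, and the derivatives of positive order of $\pi_g$ are bounded by $C$ on $\BB$. By \eqref{strip},
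\[
\|\sigma_D(\pi_g+E_g)-\sigma_D(\pi_g)\|_{C^s(\BB)}
=\Big\|E_g\int_0^1\sigma_D'(\pi_g+tE_g)\,dt\Big\|_{C^s(\BB)}\le Ce^D\rho^{r-1}.
\]

For $y\in\mathbb C^d$ with $\rho|y|\le1$ we have $|\pi_g(y)-\pi_g(0)|\le C\delta|y|$. So there is a constant $c_0\le1$ such that $|\operatorname{Im}\pi_g(y)|\le1$ for $|y|\le c_0/\delta$. On this complex ball $\sigma_D\circ\pi_g$ is holomorphic and bounded by $e^D$. Its homogeneous Taylor term of degree $j$ is therefore at most $e^D(2\delta/c_0)^j$ for $|y|\le2$.

Take $C_1=2e/c_0$. The terms of degree greater than $D$ then sum to at most $(C_1\delta)^D$ for $|y|\le2$, and Cauchy's estimates bound this remainder by $C(C_1\delta)^D$ in $C^s(\BB)$. Integrating over $G$ proves the lemma. \done

\subsection{Approximation theory for sDNN}
We can now prove the main result.

\begin{theorem}\label{main}
Assume (H1) and (H2), and let $\sigma=\tanh$ or $\sigma=\sin$. For every $0<h\le1$ there are $N\le\cN(h)$ hidden parameters $(w_j,b_j)$ and linear functionals $a_j$ on $C^s_G$ such that the sDNN
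\[
F_f(x)=\sum_{j=1}^Na_j(f)\int_G\sigma(w_j\cdot gx+b_j)\,dg
\]
satisfies
\begin{equation}\label{rate}
\|f-F_f\|_{C^k(V)}\le Ch^{s-k}\,\omega(f,h)\qquad\text{for all }f\in C^s_G\text{ and }0\le k\le s .
\end{equation}
Moreover, $|w_j|,|b_j|\le1/h$ and $\sum_j|a_j(f)|\le Ch^{-2d-2}\|f\|$.
\end{theorem}

\emph{Proof.} We may assume that $h$ is smaller than a suitable constant, since otherwise $F_f=0$ suffices. Put $A_1=e^3A$, and fix a constant $0<\delta\le1/C_1$ with $e^2AC_1\delta\le A_1^{-(r-3)}$. Set
\[
D=\Big\lfloor\frac{\log(1/h)}{\log A_1}\Big\rfloor,\quad \lambda=\frac{c_1\delta}{h},\quad W=\frac\lambda D,\quad \rho=\frac\delta W=\frac{Dh}{c_1},\quad T=2L\lambda .
\]
For small $h$ we have $D\ge1$ and $W\ge L$. Also $A_1^D\le1/h<A_1^{D+1}$. Let $\Theta=\{(w,b):|w|\le W,\ |b|\le T\}$. The proof has three parts: we represent $f$ by a continuum of channels, select at most $\cN(h)$ of them, and estimate the residual.

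$\bullet$ \emph{Representation.} Take a smooth cutoff $\chi_0$ which equals $1$ near $B(0,L)$ and is supported in $B(0,2L-1)$. Take a real Schwartz function $K$ whose Fourier transform equals $1$ near $0$ and is supported in $\BB$. Put $f_\lambda=(\chi_0f)*\lambda^dK(\lambda\,\cdot)$. The function $K$ has integral $1$, and its other moments vanish. Taylor's formula and the subadditivity of the modulus of continuity therefore give
\begin{equation}\label{jackson}
\|f-f_\lambda\|_{C^k(V)}\le Ch^{s-k}\omega(f,h),\qquad 0\le k\le s .
\end{equation}
By Fourier inversion,
\begin{equation}\label{fourier}
f_\lambda(x)=\int_{|\xi|\le\lambda}c_f(\xi)e^{i\xi\cdot x}\,d\xi,\qquad\int|c_f|\le C\lambda^d\|f\|,
\end{equation}
with $c_f$ linear in $f$.

Take $\mu$ from Lemma \ref{wave}. Let $\nu_f$ be the real part of the image of $c_f(\xi)\,d\xi\,d\mu(b)$ under $(\xi,b)\mapsto(\xi/D,b)$. It is a signed measure on $\Theta$, linear in $f$, with
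\begin{equation}\label{mass}
\|\nu_f\|\le Ch^{-d-1}e^{2D}\|f\| .
\end{equation}
Since $|w\cdot x|\le T/2$ on $V$, the function $\int\sigma_D(w\cdot x+b)\,d\nu_f$ differs from $f_\lambda$ in $C^s(V)$ by at most $C\lambda^{d+s}e^{2D-T}\|f\|\le Ch^{s+1}\|f\|$. Applying $\cR$ and using \eqref{rey} and \eqref{jackson}, we obtain
\begin{equation}\label{continuum}
\Big\|f-\int_\Theta\phi_\theta\,d\nu_f(\theta)\Big\|_{C^k(V)}\le Ch^{s-k}\omega(f,h).
\end{equation}

$\bullet$ \emph{Selection.} Let $M=\cN(h)$, and choose $z_i\in V$ such that $Z=\bigcup_{i\le M}Gz_i$ is $h$-dense in $V$. The vectors $v(\theta)=(\phi_\theta(z_i))_{i\le M}$, $\theta\in\Theta$, span a space of some dimension $N\le M$. We use the classical maximal volume principle (see \cite{gt}). By compactness there are $\theta_1,\dots,\theta_N\in\Theta$ maximizing $|\det(v(\theta_1),\dots,v(\theta_N))|$, computed in a fixed basis of this space. Cramer's rule gives continuous functions $\ell_j$ with
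\[
v(\theta)=\sum_{j=1}^N\ell_j(\theta)v(\theta_j),\qquad|\ell_j(\theta)|\le1 .
\]
Define
\[
a_j(f)=\int\ell_j\,d\nu_f,\qquad F_f=\sum_ja_j(f)\phi_{\theta_j},\qquad u_\theta=\phi_\theta-\sum_j\ell_j(\theta)\phi_{\theta_j}.
\]
Then $\int\phi_\theta\,d\nu_f-F_f=\int u_\theta\,d\nu_f$. Each $u_\theta$ vanishes at the points $z_i$. Because it is invariant, it vanishes on all of $Z$.

The bound on $\sum_j|a_j(f)|$ follows from \eqref{mass}, $N\le Ch^{-d}$ and $e^{2D}\le1/h$. The bounds on the hidden parameters follow from $\lambda,T\le1/h$. For the sine, the factor $D$ is absorbed into these parameters and the biases are reduced modulo $2\pi$.

$\bullet$ \emph{Residual.} Fix $x_0\in V$ and write $x=x_0+\rho y$. By Lemma \ref{local}, $u_\theta(x_0+\rho y)$ differs in $C^s(\BB)$ from a polynomial $P$ of degree at most $D$ by at most
\[
\epsilon_0=C(N+1)\big((C_1\delta)^D+e^D\rho^{r-1}\big).
\]
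In the variable $y$, condition (H2) provides a ball $B'\subset\BB$ of radius $1/L$ in which $Z$ is dense at scale $h/\rho=c_1/D$. On $Z\cap B'$ we have $|P|\le\epsilon_0$. Lemma \ref{norming} gives $\|P\|_{C^s(\BB)}\le A^D\epsilon_0$. Evaluating the derivatives at $y=0$ and using $\rho\ge h$, we get $|\partial^\alpha u_\theta(x_0)|\le2h^{-s}A^D\epsilon_0$ for $|\alpha|\le s$.

This holds for every $x_0\in V$ and $\theta\in\Theta$. Together with \eqref{mass}, it gives
\[
\Big\|\int u_\theta\,d\nu_f\Big\|_{C^s(V)}\le Ch^{-2d-s-1}\Big((e^2AC_1\delta)^D+A_1^D\rho^{r-1}\Big)\|f\| .
\]
The first term in the bracket is at most $A_1^{-(r-3)D}\le Ch^{r-3}$. The second is at most $CD^{r-1}h^{r-2}\le Ch^{r-3}$. Since $r-3=2d+2s+2$, the right side is at most $Ch^{s+1}\|f\|$. Combining this with \eqref{continuum} proves \eqref{rate}. \done

Taking $k=s$ and letting $h\to0$ recovers the universality statement of \cite{zlg} for these activations and $C^r$ actions, with derivatives counted by total order.

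If the action is affine, the activation can be arbitrary. The proof combines Mhaskar's finite differences \cite{mha} with a count of invariant polynomials.

\begin{theorem}\label{affine}
Assume (H1) and (H2), and suppose that every $g\in G$ is affine. Then Theorem \ref{main}, without the bounds on the parameters, holds for every nonpolynomial $\sigma\in C^\infty(\R)$. The functionals $a_j$ are bounded.
\end{theorem}

\emph{Proof.} Again let $h$ be small, and put $m=\lfloor c_1/(3Lh)\rfloor$. Let $\mathcal P_j^G$ be the space of invariant polynomials of degree at most $j$. A member of $\mathcal P^G_{3m}$ that vanishes at the points $z_i$ above vanishes on $Z$. It is then zero by Lemma \ref{norming}, rescaled to a ball $B(x_0,1/L)$ with $x_0\in V$. Hence $\dim\mathcal P^G_{3m}\le\cN(h)$.

The action extends to $\R^d$ and fixes the barycentre $o$ of an orbit. Let $H_j$ be the space of invariant polynomials that are homogeneous of degree $j$ in $x-o$, and let $M=\max_{j\le m}\dim H_j$. Multiplication by $\cR(|x-o|^2)$ embeds $H_j$ in $H_{j+2}$. Thus at least $m+1$ of the spaces $H_0,\dots,H_{3m}$ have dimension at least $M$, and $(m+1)M\le\cN(h)$.

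Powers of linear forms span the homogeneous polynomials, so the functions $\cR[(w\cdot(x-o))^j]$ span $H_j$. For each $j\le m$, the tuples $(w_1,\dots,w_M)$ that already give a spanning set form a nonempty Zariski open set. Choose a tuple that works for all $j\le m$. By the theorem of Corominas and Sunyer Balaguer (see \cite{pin}), there is $b$ with $\sigma^{(j)}(b)\ne0$ for all $j$. In $C^s(V)$,
\[
(w_i\cdot(x-o))^j=\lim_{\epsilon\to0}\frac1{\sigma^{(j)}(b)\epsilon^j}\sum_{l=0}^j(-1)^{j-l}\binom jl\sigma\big(l\epsilon w_i\cdot(x-o)+b\big).
\]
Apply $\cR$ and fix a basis of $\mathcal P_m^G$. For small $\epsilon$ we obtain a linear map from $\mathcal P_m^G$ to the span of the $(m+1)M$ channels indexed by $(l,i)$, which changes each $P$ by at most $h^{s+1}\|P\|_{C^s(V)}$ in $C^s(V)$.

Finally, form $f_\lambda$ with $\lambda=m/(8L)$; the estimate \eqref{jackson} still holds. By \eqref{fourier}, $f_\lambda$ is entire and bounded by $C\lambda^de^{m/2}\|f\|$ on the complex ball of radius $4L$. Its Taylor polynomial $P_f$ of degree $m$ at $0$ therefore satisfies
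\[
\|f_\lambda-P_f\|_{C^s(V)}\le C\lambda^de^{m/2}2^{-m}\|f\|\le Ch^{s+1}\|f\|.
\]
Applying the linear map above to $\cR P_f\in\mathcal P_m^G$ and using \eqref{rey} gives \eqref{rate}. \done

\subsection{Optimality of the width}
The lower bounds require invariant bump functions with estimates that are uniform in $G$.

\begin{lemma}\label{bumps}
For $0<h\le1/L$ there are points $x_1,\dots,x_M\in V$, with $\cN(h)\le M\le Ch^{-d}$, and invariant functions $\psi_i\in C^r(\R^d)$ with disjoint supports in $V$, such that the following hold.

1). The set $\bigcup_iGx_i$ is $Ch$-dense in $V$, and $\psi_i$ is supported within distance $Ch$ of $Gx_i$.

2). $|\partial^\alpha\psi_i|\le Ch^{-|\alpha|}$ for $|\alpha|\le r$.

3). For $0\le k\le r$ and $x\in Gx_i$, some derivative of order $k$ of $\psi_i$ has modulus at least $ch^{-k}$ at a point of $B(x,Ch)$.
\end{lemma}

\emph{Proof.} Take the points $y_i$ of \eqref{pack}, and put $\rho=h/(2\Lambda^2)$ and $t=\rho/(3\Lambda^2L)$. Choose balls $B(y_i',\rho/L)\subset V\cap B(y_i,\rho)$. The compact sets $V_i=G\cdot B(y_i',\rho/L)\subset V$ lie within $h/(2\Lambda)$ of $Gy_i$, so they are disjoint. Each $V_i$ contains the $3\Lambda t$-neighbourhood of $Gy_i'$. Let $x_i$ be a point of $Gy_i'$ with the largest first coordinate.

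Fix a smooth function $0\le\zeta\le1$ which equals $1$ on $\BB$ and is supported in $2\BB$. Put $\zeta_i(x)=\zeta((x-x_i)/t)$ and $\psi_i=\cR\zeta_i/\cR\zeta_i(x_i)$. The denominator is at least the Haar measure $m_i>0$ of $\{g:|gx_i-x_i|\le t\}$. The function $\psi_i$ is supported within $2\Lambda t$ of $Gx_i$, hence in $V_i$, and we extend it by zero outside $U$. This proves 1).

For $x\in V$, cover $Gx_i\cap B(x,2\Lambda t)$ by at most $C$ balls $B(g_lx_i,t/\Lambda)$. If $|gx-x_i|\le2t$, then $g^{-1}x_i$ lies in one of them, so $|g_l^{-1}g^{-1}x_i-x_i|\le t$ for some $l$. Haar measure is invariant under translation and inversion. Hence the set of such $g$ has measure at most $Cm_i$, and $|\partial^\alpha\cR\zeta_i(x)|\le Cm_ih^{-|\alpha|}$. This proves 2).

By the choice of $x_i$, the point $x_i'=x_i+(3\Lambda t,0,\dots,0)\in V_i$ has distance $3\Lambda t$ from $Gx_i$. Thus $\psi_i$ vanishes near $x_i'$, and by invariance near every $gx_i'$. Since $\psi_i(gx_i)=1$, Taylor's formula on the segment from $gx_i'$ to $gx_i$ gives 3). \done

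The two arguments below are the standard ones for continuous widths \cite{dhm} and for networks with bounded parameters (see \cite{pw}).

\begin{theorem}\label{lower}
Assume (H1) and (H2), and let $0\le k\le s$ and $0<h\le1/L$.

1). Let $p<\cN(h)$, let $\mathbf a:\cB\to\R^p$ be continuous, and let $\mathcal M:\R^p\to C^k(U)$ be any map. Then $\|f-\mathcal M(\mathbf a(f))\|_{C^k(V)}\ge ch^{s-k}$ for some $f\in\cB$.

2). Let $\sigma=\tanh$ or $\sin$, and let $\beta>0$. Suppose that every $f\in\cB$ is within $ch^{s-k}$ in $C^k(V)$ of a sDNN with $N$ channels and all parameters bounded by $h^{-\beta}$. Then $N\ge c_\beta\,\cN(h)/\log(1/h)$, where $c_\beta>0$ depends only on $d,s,L,\beta$.
\end{theorem}

\emph{Proof.} By Lemma \ref{bumps}, there are constants $c_2,c_3$ such that the functions $f_\epsilon=c_2h^s\sum_i\epsilon_i\psi_i$, $\epsilon\in[-1,1]^M$, belong to $\cB$ and satisfy
\[
\|f_\epsilon-f_{\epsilon'}\|_{C^k(V)}\ge c_3h^{s-k}\max_i|\epsilon_i-\epsilon_i'| .
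\]
We prove both parts with $c=c_3/2$.

$\bullet$ Since $p<M$, the Borsuk--Ulam theorem gives a point $\epsilon$ on the boundary of the cube with $\mathbf a(f_\epsilon)=\mathbf a(f_{-\epsilon})$. One of these two functions has error at least $c_3h^{s-k}$.

$\bullet$ We may assume $N\le M\le Ch^{-d}$. The map from the cube $[-h^{-\beta},h^{-\beta}]^{(d+2)N}$ of parameters to $C^k(V)$ then has Lipschitz constant at most $h^{-C_\beta}$. The networks approximating the $2^M$ functions $f_\epsilon$, $\epsilon\in\{\pm1\}^M$, are $c_3h^{s-k}$-separated. So their parameters are separated by a fixed power of $h$, and comparing volumes gives $2^M\le h^{-C_\beta'N}$. \done

Part 1) applies to every architecture, including sDNN of any depth. Combining it with Theorems \ref{main} and \ref{affine} and Lemma \ref{cover} gives the following.

\begin{cor}\label{finite}
Let a group of order $n$ act almost freely, let $0\le k<s$, and let $\sigma$ be as in Theorem \ref{main} or Theorem \ref{affine}. For all sufficiently large $N$, the least worst-case $C^k(V)$ error over $\cB$ of a sDNN with $N$ channels and continuously chosen parameters lies between
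\[
c\,(nN)^{-(s-k)/d}\qquad\text{and}\qquad C\,(nN)^{-(s-k)/d}.
\]
Only the threshold for $N$ depends on the group.
\end{cor}

\section{Comparison results}
\subsection{Ordinary networks}
Invariant functions form a smaller class, so an ordinary network might also approximate them with fewer neurons. This does happen for deep ReLU networks \cite{shl}. We show that the situation is different for one hidden layer.

Fix $0\le k\le s$, $\beta>0$ and $0<\gamma<1$. In this subsection constants may also depend on $\beta$ and $\gamma$, but still not on $G$, and $h$ is smaller than a suitable constant. The tools are the finite rank of Hankel operators of exponential sums, H\"ormander's argument for oscillatory integral operators \cite{hor}, and the ridgelet transform \cite{can}. Oscillating radial targets were used for lower bounds in \cite{es}. We first construct a substitute for the radial variable which works for every action.

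\begin{lemma}\label{phase}
There are an invariant function $q$ with $\|q\|_{C^r(\R^d)}\le C$, an index $l$, and a ball $B_0\subset V$ of radius $c$ on which $\nabla^2q\le-cI$ and $|\partial_lq|\ge c$.
\end{lemma}

\emph{Proof.} By (H2), $V$ contains a ball of radius $L^{-2}$. Let $\zeta_0\ge0$ be a bump function supported in it and equal to $1$ on the concentric ball of half the radius. Put $q=\cR\zeta_0$, extended by zero. It is supported in $V$ and has $C^r$ norm at most $C$. Each $\zeta_0\circ g$ equals $1$ on a ball of radius $c$. Hence $\int q\ge c$ and $m=\max q\ge c$.

Fix $x_*$ with $|x_*|=2L$, put $a=m/(32L^2)$, and let $x_0$ maximize $q(x)+a|x-x_*|^2$ on $B(0,2L)$. Then $q(x_0)\ge m/2$, so $x_0\in V$ and the maximum is interior. Therefore $\nabla^2q(x_0)\le-2aI$ and $|\nabla q(x_0)|=2a|x_0-x_*|\ge2aL$. By the $C^3$ bound, the required inequalities and $q>0$ hold on a ball of radius $c$ about $x_0$. \done

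Suppose that $\|a\|_{C^{d+1}}\le C$ and that $x,x+z\in B_0$ for all $x\in\operatorname{supp}a$. For $z\ne0$, the function $(q(x+z)-q(x))/|z|$ is bounded in $C^{d+2}$, and its derivative in the direction $z/|z|$ is at most $-c$ on this support. Integrating by parts $d+1$ times in that direction, and using the trivial bound when $|z|\le h$, gives
\begin{equation}\label{osc}
\Big|\int a(x)e^{i(q(x+z)-q(x))/h}\,dx\Big|\le C(1+|z|/h)^{-d-1}.
\end{equation}
The same proof applies to an integral over a hyperplane $H$ when $z$ is parallel to $H$.

Fix a smooth cutoff $\chi\ge0$ supported in $B_0$ and equal to $1$ on the concentric ball $B_1$ of half the radius. Squaring the following integral and integrating \eqref{osc} over $z$ yields, for every hyperplane $H$,
\begin{equation}\label{plane}
\Big|\int_H\chi e^{iq/h}\Big|\le Ch^{(d-1)/2}.
\end{equation}

Next let $\kappa$ be a real, even, smooth function supported in $[-1,1]$ with $\widehat\kappa>0$ everywhere. For example, take the convolution square of an even bump function and multiply it by a Gaussian. Fix an integer $J\ge d+s$ with $\gamma J\ge\beta+s+1+(d+1)/2$. For $p=(\theta,t)\in\Gamma=S^{d-1}\times[-2L,2L]$, put
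\[
\Psi_p(x)=h^{-(d+1)/2}\chi(x)\,\kappa^{(J)}\Big(\frac{\theta\cdot x-t}h\Big),\qquad\cT u(p)=\int u\Psi_p\,dx .
\]
We give $\Gamma$ the product measure and set $\eta=h^{1-\gamma}$, so that $\eta\ge4h$ for small $h$. A nonconstant tanh neuron has the form $\tanh(W(\nu\cdot x-\tau))$ with $W>0$ and $|\nu|=1$. We call $p$ \emph{near} this neuron if $|\theta\mp\nu|\le\eta/(4L)$ and $|t\mp\tau|\le\eta$ for one choice of the sign. No point is near a constant neuron.

\begin{lemma}\label{ridgelet}
1). $\|\cT u\|_{L^2(\Gamma)}\le C\|u\|_{L^2}$ and $\|\cT u\|_{L^2(\Gamma)}\le Ch^k\|u\|_{C^k(V)}$.

2). If $|\partial^\alpha u|\le C'h^{-|\alpha|}$ for $|\alpha|\le2$ and $\|\nabla u\|_{L^2(B_1)}\ge c'/h$, then $\|\cT u\|_{L^2(\Gamma)}\ge c$, with $c$ depending also on $C'$ and $c'$.

3). If $p$ is not near the tanh neuron $\phi$, then $|\cT\phi(p)|\le Ch^{\beta+s+1}$.
\end{lemma}

\emph{Proof.} The formula for $\Psi_p$ gives zero when $|t|>2L$. Plancherel's theorem in $t$ and polar coordinates therefore give
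\[
\|\cT u\|^2_{L^2(\Gamma)}=c_d\int|\widehat{\chi u}(\xi)|^2\,|h\xi|^{2J-d+1}\,\widehat\kappa(h|\xi|)^2\,d\xi .
\]
The multiplier is at most $C\min\{1,|h\xi|^{2k}\}$, which proves 1).

In 2), the moments of $|h\xi|$ of orders $0$ and $4$ with respect to $|\widehat{\chi u}|^2d\xi$ are bounded above, and the moment of order $2$ is bounded below. Hence this measure gives mass at least $c$ to an annulus $c\le|h\xi|\le C$. The multiplier is bounded below there.

For 3), we find a vector $\mathbf e$ with $\mathbf e\cdot\theta=1$ and $|\partial_{\mathbf e}^J(\chi\phi)|\le C\eta^{-J}$ on the slab $|\theta\cdot x-t|\le h$. Integrating by parts $J$ times along $\mathbf e$ then gives $|\cT\phi(p)|\le Ch^{-(d+1)/2}(h/\eta)^J$, as required. If $\phi$ is constant, take $\mathbf e=\theta$. If $|\theta\pm\nu|>\eta/(4L)$ for both signs, we can take $\mathbf e\perp\nu$ with $|\mathbf e|\le C/\eta$, and then $\partial_{\mathbf e}\phi=0$. Otherwise, up to a change of sign, $|\theta-\nu|\le\eta/(4L)$ and $|t-\tau|>\eta$. On the part of the slab in $B_0$ we then have $|\nu\cdot x-\tau|\ge\eta/2$. Since each $y^j\tanh^{(j)}(y)$ is bounded, $\mathbf e=\theta$ works for every $W$. \done

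\begin{theorem}\label{ordinary}
Assume (H1) and (H2). There are $\varepsilon,c>0$, depending only on $d,s,L,\beta,\gamma$, and functions $f_h\in\cB$ for $0<h\le c$, with the following properties. Call an ordinary network $F$ with $N$ neurons accurate for $f$ if $\|f-F\|_{C^k(V)}\le\varepsilon h^{s-k}$.

1). If $\sigma=\sin$ and $F$ is accurate for $f_h$, then $N\ge ch^{-d}$. The weights are unrestricted.

2). If $\sigma=\tanh$, $\sum_j|a_j|\le h^{-\beta}$ and $F$ is accurate for $f_h$, then $N\ge ch^{-d(1-\gamma)}$. The hidden weights are unrestricted.

3). Let $G$ be finite and act almost freely, and let $h$ be below a threshold that may depend on the action. Fix $N$ tanh neurons. If every $f\in\cB$ has an accurate linear combination of them with $\sum_j|a_j|\le h^{-\beta}$, then $N\ge ch^{-d}$.
\end{theorem}

\emph{Proof.} Put $f_h=c_2h^s\cos(q/h)$, decreasing $c_2$ if necessary so that $f_h\in\cB$. All our targets have the form $f=c_2h^su$. For an accurate $F$, the network $\widetilde F=F/(c_2h^s)$ satisfies
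\begin{equation}\label{acc}
h^k\|u-\widetilde F\|_{C^k(V)}\le C\varepsilon .
\end{equation}
The constants below do not depend on $\varepsilon$, which is chosen small at the end of each part.

$\bullet$ \emph{Part 1).} Let $H_v$ be the operator on $L^2(\R^d)$ with kernel $\chi(2x)v(x+y)\chi(2y)$. Its Hilbert--Schmidt norm is at most $C\sup_{B_0}|v|$. For $u=\cos(q/h)$ we have
\[
h^k\partial_l^ku=v+O(h),\qquad v=(\partial_lq)^k\cos(q/h+k\pi/2).
\]
The identity $2\cos^2y=1+\cos2y$ and one integration by parts in $x_l$ give $\|H_v\|_{HS}^2\ge c$.

The function $v$ is a combination of $v_\pm=(\partial_lq)^ke^{\pm iq/h}$. By \eqref{osc}, the kernel of $H_{v_\pm}^*H_{v_\pm}$ is bounded by $C(1+|y-y'|/h)^{-d-1}$. Schur's test gives $\|H_v\|^2\le Ch^d$ for the operator norm.

The operator associated with $h^k\partial_l^k\widetilde F$ has rank at most $2N$, by the addition formula for the sine. By \eqref{acc}, it is within $C(\varepsilon+h)$ of $H_v$ in the Hilbert--Schmidt norm. An approximation of rank $2N$ removes at most the $2N$ largest singular values, so
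\[
C(\varepsilon+h)^2\ge\|H_v\|^2_{HS}-2N\|H_v\|^2\ge c-CNh^d .
\]
This proves 1).

$\bullet$ \emph{Part 2).} The function $u=\cos(q/h)$ satisfies the hypotheses of Lemma \ref{ridgelet}, 2), because $|\partial_lq|\ge c$ on $B_0$. Integrating \eqref{plane} across a slab of thickness $2h$ gives $|\cT u|\le C$. The points of $\Gamma$ that are near some neuron form a set of measure at most $CN\eta^d$. Outside this set, $|\cT\widetilde F|\le Ch$ by Lemma \ref{ridgelet}, 3). Using Lemma \ref{ridgelet}, 1) and \eqref{acc}, we obtain
\[
c\le\|\cT u\|_{L^2(\Gamma)}\le C(N\eta^d)^{1/2}+C(\varepsilon+h).
\]
This proves 2).

$\bullet$ \emph{Part 3).} Let $u=\sum_i\epsilon_i\psi_i$, with $\psi_i$ from Lemma \ref{bumps} and independent uniform signs $\epsilon_i$. By that lemma, every ball $B(x,Ch)$ with $x\in V$ contains a ball of radius $ch$ on which $|\nabla u|\ge c/h$. So Lemma \ref{ridgelet}, 2) applies for every choice of signs.

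Partition $\Gamma$ into the Voronoi cells $S$ of a maximal $\eta$-separated set, and write $\cT_Su=(\cT u)|_S$. Let $N_S$ be the number of neurons that are near some point of $S$. Then $\sum_SN_S\le CN$. Let $P_S$ be the orthogonal projection in $L^2(S)$ onto the span of the functions $\cT_S\phi$ for these neurons. It has rank at most $N_S$ and does not depend on the signs. Lemma \ref{ridgelet} and \eqref{acc} give
\[
\sum_S\|(I-P_S)\cT_Su\|^2\le C(\varepsilon+h)^2,\qquad\text{and hence}\qquad\sum_S\|P_S\cT_Su\|^2\ge c .
\]
Let $\Sigma$ be the operator with kernel $\sum_i\psi_i(y)\psi_i(x)$. Taking expectations and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{trace}
c\le\sum_S\operatorname{tr}(P_S\cT_S\Sigma\cT_S^*)\le(CN)^{1/2}\Big(\sum_S\|\cT_S\Sigma\cT_S^*\|_{HS}^2\Big)^{1/2}.
\end{equation}

The kernel of $\Sigma$ is bounded by $C$. It vanishes unless $x,y\in V$ and $|y-gx|\le Ch$ for some $g\in G$. Assigning each such pair to one $g$ gives $\Sigma=\sum_g\Sigma_g$, where $\|\Sigma_g\|\le Ch^d$ by Schur's test.

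The kernel of $\cT_S\Sigma_g\cT_S^*$ at $p',p\in S$ is $\iint\Psi_{p'}(y)\Sigma_g(y,x)\Psi_p(x)\,dx\,dy$. Write $p=(\theta,t)$. Since $|p-p'|\le C\eta$, the integrand vanishes unless $x$ belongs to
\[
E(g,\theta)=\{x\in V:\ |\theta\cdot(gx-x)|\le C\eta\}.
\]
We insert the indicator of this set and then extend the integration in $p'$ from $S$ to $\Gamma$. Since $\int|\Psi_p(x)|^2dt\le Ch^{-d}$, this gives
\[
\sum_S\|\cT_S\Sigma_g\cT_S^*\|_{HS}^2\le\int_\Gamma\|\cT\Sigma_g(1_{E(g,\theta)}\Psi_p)\|_{L^2(\Gamma)}^2\,dp\le Ch^d\int_{S^{d-1}}|E(g,\theta)|\,d\theta .
\]
For $g=\id$ the last integral is at most $C$. For $g\ne\id$ it tends to $0$ with $h$ by dominated convergence, because $\theta\cdot(gx-x)\ne0$ for almost all $(x,\theta)$. By the triangle inequality, the last factor in \eqref{trace} is at most $(C+o(1))h^{d/2}$. This proves 3). \done

For $k<s$, the sDNN of Theorem \ref{main}, used at scale $ch$, reaches the same accuracy with $C\cN(h)$ channels. Its hidden layer is fixed, and it meets the weight restriction with $\beta=2d+3$. For an almost free group of order $n$, parts 1) and 3) therefore prove a saving of order $n$ in the number of parameters at equal, sufficiently high accuracy.

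If a finite group acts affinely, a sDNN with $N$ channels is an ordinary network with $nN$ neurons. Part 1) then shows that, for the sine, the lower bound of Corollary \ref{finite} holds with no restriction on the size or the choice of the parameters.

\subsection{Poisson equation}
The Poisson problem in \cite{zlg} is posed on a square with the dihedral group of order $8$. This action is linear and almost free, so Corollary \ref{finite} applies with every smooth nonpolynomial activation.

To see the uniformity in the group, let $\varphi$ be a smooth diffeomorphism of $\R^2$ and let $V=\varphi(\BB)$. Let $G_n$ consist of the maps $\varphi\circ O\circ\varphi^{-1}$, where $O$ is a rotation by a multiple of $2\pi/n$; for $n=\infty$ allow all rotations. One value of $L$ works for every $n$. Covering a sector of the disc shows that $\cN(h)\asymp h^{-1}+h^{-2}/n$. By Theorems \ref{main} and \ref{lower}, for $k<s$ the optimal $C^k$ error with $N$ tanh or sine channels and continuously chosen parameters has order
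\[
\max\big\{N^{-(s-k)},\ (nN)^{-(s-k)/2}\big\},
\]
uniformly in $N\ge1$ and $1\le n\le\infty$. The case $k=2$ bounds the residual of a Poisson equation with an invariant solution. For ordinary sine networks the optimal order is $N^{-(s-k)/2}$ for every $n$, by Theorem \ref{ordinary} and by Theorem \ref{main} for the trivial group. Thus the exponent doubles once $n\ge N$.

\subsection{Korteweg-de Vries equation}
The forced Korteweg-de Vries problem in \cite{zlg} uses the group generated by $(x,t)\mapsto(1/x,1/t)$, with $V=[1/2,2]^2$. Taking $U=(0,\infty)^2$, both (H1) and (H2) hold, and the only fixed point is $(1,1)$. Theorem \ref{main} with $k=3$ gives one tanh hidden layer with $N$ channels on which every invariant solution in $C^s_G$, $s>3$, attains a PINN loss of $O(N^{-(s-3)})$. Only the solution needs to be invariant; the equation need not be.

\section{Conclusion}
We have replaced the density theorem for the sDNN by a sharp estimate. The number of channels needed for derivative approximation is the covering number of the orbit space, uniformly over finite and compact groups with bounded $C^r$ actions. Ordinary shallow networks do not achieve this in the settings of Theorem \ref{ordinary}. The saving concerns trainable parameters: evaluating a channel still requires a sum or an integral over the group.

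Several questions are not settled here. Our action has $2d+2s+5$ derivatives, more than the density theorem requires, and for nonlinear actions we treat only tanh and sine. We prove no lower bound for a tanh sDNN whose parameters are both unbounded and chosen discontinuously. Finally, our constants are not sharp, so the results give the order of the gain as the group grows and do not give its numerical value for a particular small group.

\end{document}
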